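# A 3.18-Competitive Algorithm for Page Migration on Ring Networks in the Uniform Model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies online page migration on ring networks with arbitrary edge lengths. One node, the server, stores a page. It answers each request at a cost equal to its distance from the requesting node, and the page may then be moved. We work in the uniform model, where the page size is $D=1$ and a move costs its length. The best deterministic competitive ratio known in this setting was 3.326, due to Khorramian and Matsubayashi. We give a deterministic 3.18-competitive algorithm that needs no additive constant. It either leaves the page in place or moves it to one of the two latest requests. We prove that no deterministic algorithm limited to these three choices has a ratio below 3.17.

## 1 Introduction

In the page migration problem, the processors of a network share a page of size $D$ that cannot be copied. Requests arrive one at a time, and each costs the distance between the requesting node and the server, the node that currently stores the page. Between requests, the page can be moved at $D$ times the distance travelled. An online algorithm tries to keep the total cost small without knowing future requests. We consider ring networks with $D=1$, a setting known as the uniform model.

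Black and Sleator (1989) introduced the problem. They gave 3-competitive deterministic algorithms for trees and uniform networks, and showed that 3 cannot be beaten even on two nodes. For general networks, Bartal, Charikar, and Indyk (2001) obtained the ratio 4.086, which Bienkowski, Byrka, and Mucha (2017) lowered to 4. For $D=1$, Chrobak et al. (1997) proved a lower bound of $85/27$ on general networks. Matsubayashi (2008) raised it to 3.1639, proved a lower bound of 3.1213 on a five-node ring, and gave a $(2+\sqrt2)$-competitive algorithm for all networks. The work closest to ours is that of Khorramian and Matsubayashi (2016a), whose algorithm TriAct has competitive ratio approximately 3.326 on rings with $D=1$. Their analysis of TriAct is tight, and we know of no later improvement of this bound.

Our main result is a deterministic 3.18-competitive algorithm for all rings with $D=1$. This removes more than 70% of the gap between 3.1213 and 3.326. We take from TriAct its three choices: stay, move to the current request, or move to the previous request. TriAct chooses using distances alone, and its analysis carries a deficit over one further request. Our algorithm instead maintains a lower bound, described by at most three numbers besides its position and the last request, on the credit it has accumulated against each possible position of the offline server. The credit is defined through work functions, which Chrobak et al. (1997) and Matsubayashi (2008) used for this problem.

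We also show that deterministic algorithms with these three choices cannot beat 3.17, however much they remember. For deterministic algorithms with unrestricted moves but no additive constant, we verify a lower bound of 3.163 on a ring.

Smaller ratios are known in other models. Westbrook (1994) gave randomized algorithms for general networks, and Chrobak et al. (1997) gave optimal randomized algorithms for trees. Khorramian and Matsubayashi (2016b) studied the uniform model in Euclidean space, where the page may be placed at any point.

Section 2 introduces notation and a lemma on work functions. Section 3 defines and analyzes the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. The calculation for the bound 3.163 is in Appendix A.

## 2 Preliminaries

A ring is a cycle with positive edge lengths and shortest-path distance $d$. Given an initial server $s_0$ and requests $r_1,\dots,r_n$, an algorithm chooses nodes $s_1,\dots,s_n$ and pays
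$$\sum_{i=1}^n\bigl(d(s_{i-1},r_i)+d(s_{i-1},s_i)\bigr).$$
An online algorithm chooses $s_i$ before seeing $r_{i+1}$. It is *$c$-competitive* if its cost is always at most $c\cdot cost_{OPT}+\kappa$, where $cost_{OPT}$ is the optimal offline cost and $\kappa$ is independent of the requests. It is *strictly* $c$-competitive if $\kappa=0$. We put $r_0=s_0$ and call an algorithm *three-choice* if $s_i\in\{s_{i-1},r_{i-1},r_i\}$ for all $i$.

The *work function* is defined by
$$w_0(t)=d(s_0,t),\qquad w_i(t)=\min_z\{w_{i-1}(z)+d(z,r_i)+d(z,t)\}.$$
It is the least cost of serving $r_1,\dots,r_i$ and ending at $t$, if a move before $r_1$ is allowed.

Here and in Section 3, we scale the ring to length 2 and regard its nodes as points on a circle. We let $z$ and $t$ range over the whole circle. This can only decrease the work function, so $\min_t w_n(t)\le cost_{OPT}$.

Let $\rho=3.18$. All decimal constants in the proofs are exact. The *credit* of an online algorithm after $i$ requests is the function
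$$\phi(t)=\rho\,w_i(t)-(\text{cost paid by the algorithm so far}).$$
It is $\rho$-Lipschitz. After a further request $q$, the credit $\phi'$ equals $\psi$ minus the cost of that step, where
$$\psi(t)=\min_z\{\phi(z)+\rho\,d(z,q)+\rho\,d(z,t)\}.$$
For an arc $J$ of length $|J|$, write $\Lambda(J)=\rho|J|+\min_{z\in J}\phi(z)$.

**Lemma 1.** *For every point $t$ there is an arc $J$ from $q$ to $t$ with $\psi(t)\ge\Lambda(J)$. Moreover,*
$$\psi(t)\ge\max\{\phi(q),\ \phi(t),\ \min\phi+\rho\,d(q,t)\}.\tag{1}$$

**Proof.** Inequality (1) follows from the Lipschitz property and the triangle inequality. Let $z$ attain the minimum defining $\psi(t)$. Unroll onto the real line a shortest path from $q$ to $z$, followed by one from $z$ to $t$. Let $\tilde q,\tilde z,\tilde t$ be the resulting points. Let $J$ be the arc covered by the segment between $\tilde q$ and $\tilde t$, and let $k$ be the distance from $\tilde z$ to that segment. Then $d(z,q)+d(z,t)=|J|+2k$ and $\phi(z)\ge\min_J\phi-\rho k$. Hence $\psi(t)\ge\Lambda(J)$. ∎

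## 3 Design and Analysis of Algorithm

Our algorithm, called Ledger, has two kinds of states. In both, $s$ denotes the server, and the state represents a lower bound on the credit.

A *point state* $(s;\delta)$ has a parameter $0\le\delta\le0.18$. It is *valid* if, for all $t$,
$$\phi(t)\ge\max\{6.5\delta,\ 3d(s,t),\ \rho\,d(s,t)-\delta\}.\tag{2}$$

An *arc state* consists of $s$, the latest request $r\ne s$, a shortest arc $I$ between them, and real numbers $R,S,F$. We write
$$x=|I|,\qquad \gamma=1-x,$$
$$\bar R=R+2.18x-0.18,\qquad \bar S=S+2.18x-0.18,\qquad \bar F=F+3-x.$$
Let $O$ be the other arc between $r$ and $s$. For $t\in O$, let $u(t)$ and $v(t)$ be the lengths along $O$ from $t$ to $r$ and to $s$, respectively. The arc state is *valid* if
$$\min\phi\ge\bar R,\qquad \phi(s)\ge\bar S,\qquad \phi(t)\ge\min\{\bar R+\rho u(t),\ \bar S+\rho v(t),\ \bar F\}\quad(t\in O).\tag{3}$$
Thus $R$, $S$, and $F$ record the credit at the request, at the server, and on the far side of the ring.

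For a request $q\notin I$ in an arc state, put $u=u(q)$, $v=v(q)$, and
$$\alpha=1-u,\qquad \beta=1-v,\qquad y=d(s,q)=1-|\beta|.$$
Then $\alpha+\beta=x$, $u=\gamma+\beta$, and $v=\gamma+\alpha$. Define
$$\begin{aligned}
P&=\min\{F,\ R+\rho\alpha,\ R+\rho\beta\},&\bar P&=P+3-x=\min\{\bar F,\ \bar R+\rho v,\ \bar R+\rho u\},\\
e&=2y-\bar R=2.18\gamma-R-2|\beta|,&p&=\bar P-2y=P+\gamma+2|\beta|.
\end{aligned}$$

Ledger starts in the point state $(s_0;0)$ and handles each request as in Figure 1.

```
if the state is a point state (s; δ) then                      {Case A}
    stay; if q ≠ s, enter the arc state (4)
else if q ∈ I then                                             {Case B}
    move to q; enter the point state (q; 0)
else if e ≤ 0 or (e ≤ 0.18 min{u,v} and 6.5e ≤ p) then         {Case C}
    move to q; enter the point state (q; max{e,0})
else if β ≥ 0 and [P + β ≥ x or
        (P + 3β ≥ x and P + 2R + 7.51β ≥ 3x)] then             {Case D}
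    stay; enter the arc state (5)
else                                                           {Case E}
    move to r; enter the arc state (6)
```

**Figure 1.** The action of Ledger after serving a request $q$

Primes denote the new state. In Case A, the arc $I'$ is a shortest arc between $s$ and $q$, and
$$x'=d(s,q),\quad R'=\max\{0.18\gamma',\,0.18-\delta\},\quad S'=0.18+6.5\delta,\quad F'=0.18+\rho\gamma'-\delta.\tag{4}$$
In Case D, $I'$ is the part of $O$ between $s$ and $q$, and
$$x'=1-\beta,\quad R'=P+\rho\beta-x,\quad S'=R+2.18x,\quad F'=R+\rho\beta-x.\tag{5}$$
In Case E, $I'$ is the part of $O$ between $r$ and $q$. With $\mu=0.18\alpha-2\beta+|\beta|$, we set
$$x'=1-\alpha,\quad R'=P+\mu,\quad S'=R+\rho\beta+\mu,\quad F'=S+\mu.\tag{6}$$
Part 2 of the proof below shows that $\alpha>0$ in Case E, so $I'$ is a shortest arc.

Ledger is a three-choice algorithm. In particular, it places the page only on nodes. It uses a constant number of arithmetic operations per request.

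**Theorem 1.** *For $D=1$, Ledger is strictly $3.18$-competitive on every ring network.*

**Proof.** Let
$$m(z)=\min\{0.18,\ 0.26(1-z)\},\qquad g(z)=m(z)+0.18z.$$
An arc state is *good* if it satisfies the following conditions, of which (G4)–(G6) are required only when $x\le0.9$.

- **(G1)** $R\ge0.18\gamma$ and $S\ge\max\{R,0.18\}$.
- **(G2)** At least one of the following holds:
  - **(W0)** $R\ge2.18\gamma$;
  - **(W1)** $R+2F\ge2.03\gamma$;
  - **(W2)** $4F\ge x$ and $8.5F+2R\ge3x$.
- **(G3)** $S+6.5R\ge7.5\,m(x)$.
- **(G4)** $S+2F\ge0.54+0.36\gamma$.
- **(G5)** $F+2R+4.5S\ge7.5\,g(\gamma)$.
- **(G6)** $F+1.5R+1.5S\ge4\,g(\gamma)$.

Condition (G2) ensures that the next action is affordable. Conditions (G3)–(G6) ensure that (G2) survives consecutive occurrences of Case E.

The proof has two parts. Part 1 shows that each step preserves validity, provided that arc states are good. Part 2 shows, without using validity, that every arc state entered is good. The initial state is valid, so all states are valid. A valid point state has $\phi\ge0$, and a valid good arc state has $\phi\ge\bar R\ge2x$. Therefore Ledger pays at most $\rho\min_t w_n(t)\le\rho\cdot cost_{OPT}$.

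### Analysis of part 1: validity

We need not check the third condition of (3) at $t=q$, since there it follows from the first.

**Validity in Case A:**

If $q=s$, the step costs nothing and $\phi'\ge\phi$ by (1). Otherwise it costs $x'$, and (4) gives
$$\bar R'+x'=\max\{3x',\rho x'-\delta\},\qquad \bar S'+x'=6.5\delta+\rho x',\qquad \bar F'+x'=\rho(2-x')-\delta.$$
The first two conditions of (3) follow from (1) and (2).

Let $t\in O'$. The arc from $q$ to $t$ through $s$ has length $x'+v'(t)$, so its $\Lambda$-value is at least $\bar S'+x'+\rho v'(t)$. The other arc has length $u'(t)$. If $z$ lies at length $k$ from $q$ along it, then $d(s,z)$ is $x'+k$ or $2-x'-k$. By (2), the first possibility gives $\phi(z)\ge\bar R'+x'$, and the second gives $\phi(z)+\rho u'(t)\ge\bar F'+x'$. Lemma 1 now yields the third condition.

**Validity in Case B:**

The step costs at most $2x\le\bar R$. Hence $\phi'(t)\ge\rho\,d(q,t)$ by (1), and $(q;0)$ is valid.

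**Lower bounds on $\Lambda$ for Cases C, D, and E:**

Since $\bar S\ge\bar R$, we have $\psi(t)\ge\phi(q)\ge\bar P$ for all $t$. We claim that an arc $J$ of length $\ell$ starting at $q$ satisfies
$$\Lambda(J)\ge\bar R+\rho\ell,\tag{7}$$
$$\Lambda(J)\ge\min\{\bar P+\rho\ell,\ \bar S+\rho v\}\quad\text{if $J$ starts along $O$ towards $s$},\tag{8}$$
$$\Lambda(J)\ge\min\{\bar P+\rho\ell,\ \bar R+\rho u\}\quad\text{if $J$ starts along $O$ towards $r$}.\tag{9}$$
Inequality (7) is immediate. Let $z$ lie at length $k\le\ell$ along $J$.

For (8), we have $\phi(z)\ge\min\{\bar P,\bar S+\rho(v-k)\}$. This follows from the third condition of (3) when $k\le v$. When $k>v$, it follows from $\phi(s)\ge\bar S$ and the Lipschitz property.

For (9), we have $\phi(z)\ge\min\{\bar P,\bar R+\rho(u-k)\}$. This follows from the third condition of (3) when $k\le u$, and from the first when $k>u$. Adding $\rho\ell$ proves both inequalities.

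**Validity in Case C:**

The step costs $2y$, so (1) gives $\phi'(t)\ge\max\{p,\rho\,d(q,t)-e\}$. This suffices if $e\le0$.

Otherwise let $h=\min\{u,v\}\le1$. Then $e\le0.18h$ and $p\ge6.5e$, and it remains to show $\phi'(t)\ge3d(q,t)$. The arc of Lemma 1 has length $\ell\ge d(q,t)$. If $\ell\ge h$, then (7) gives $\phi'(t)\ge\rho\ell-e\ge3\ell$. If $\ell<h$, then (8) and (9) give $\phi'(t)\ge\min\{p+\rho\ell,\rho h-e\}\ge3\ell$.

**Validity in Cases D and E:**

In Case D the step costs $v$, and (5) says that
$$(\bar R',\bar S',\bar F')=(\bar P,\ \bar R+\rho v,\ \bar R+\rho u)-v\,(1,1,1).$$
The first two conditions of (3) follow from (1). For $t\in O'$, the arc from $q$ to $t$ that starts towards $r$ has length $u'(t)$, and the other has length $v+v'(t)$. Applying (9) to the former and (7) to the latter proves the third condition.

In Case E the step costs $y+x$, and (6) says that
$$(\bar R',\bar S',\bar F')=(\bar P,\ \bar R+\rho u,\ \bar S+\rho v)-(y+x)(1,1,1).$$
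Again (1) gives the first two conditions. For $t\in O'$, the arc that starts towards $s$ has length $u'(t)$, and the other has length $u+v'(t)$. Now (8) and (7) prove the third.

### Analysis of part 2: goodness

Only Cases A, D, and E produce arc states. In Cases D and E, we assume inductively that the old state is good. We use (G1) for the old state without further mention.

**Goodness in Case A:**

Condition (G1) is clear from (4). Since $\delta\le0.18$, we have $F'\ge\rho\gamma'$, which gives (W1). Using $R'\ge0.18-\delta$, the left sides of (G3)–(G6) are at least
$$1.35,\qquad 0.54+2\rho\gamma',\qquad 1.35+\rho\gamma',\qquad 0.72+\rho\gamma',$$
respectively. These bounds suffice because $m\le0.18$.

**Consequences of the failure of Case C:**

In Cases D and E we have $e>0$, so (W0) fails. If $e\le0.18\min\{u,v\}$ and $P\ne F$, then $p=\rho\min\{u,v\}-e\ge6.5e$, and Case C would apply. Hence at least one of the following holds:
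$$e>0.18\min\{u,v\},\tag{10}$$
$$6.5R+F+15|\beta|<13.17\gamma.\tag{11}$$
Here (11) is the inequality $p<6.5e$ with $P=F$.

It follows that $F\ge0$. This is clear under (W2), so assume (W1). Since $\min\{u,v\}\ge\gamma-|\beta|$, inequality (10) implies $R<2\gamma$ and hence $F>0$. Since $13.17\gamma\le6.5(R+2F)$, inequality (11) implies
$$15|\beta|<12F.\tag{12}$$

**Goodness in Case D:**

Here $\gamma'=\beta\ge0$. The test in Figure 1 says that the new state either satisfies (W0), or satisfies both $R'\ge0.18\gamma'$ and (W1). By (5),
$$R'\le S',\qquad S'\ge0.18+2x,\qquad F'\ge0.18-1.18x+\rho\beta.$$
Thus (G1) and (G2) hold. Conditions (G4)–(G6) are required only when $\beta\ge0.1$. In that range, (G4) follows from $S'+2F'\ge0.54-0.36x+6.36\beta$.

If $P=R+\rho\alpha$, then $R'=S'$. The left sides of (G3), (G5), and (G6) are then at least $1.35$, $1.35+\rho\beta$, and $0.72+\rho\beta$, which suffices.

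Otherwise $P\ge0$, so $R'\ge\rho\beta-x$. Then $S'+6.5R'\ge S'+2R'\ge6.36\beta$, which gives (G3). The left sides of (G5) and (G6) are at least $0.99+9.54\beta$ and $0.45+7.95\beta$. For $\beta\ge0.1$, these exceed $1.35(1+\beta)$ and $0.72(1+\beta)$, respectively.

**Bounds on $\beta$ in Case E:**

Suppose that $\beta>0$. If $P=R+\rho\alpha$, then
$$P+3\beta=R+\rho x-0.18\beta\ge3x\quad\text{and}\quad P+2R+7.51\beta\ge\rho x,$$
so Case D would apply. Therefore $P=\min\{F,R+\rho\beta\}\ge0$. As Case D fails, we have
$$P+\beta<x,\tag{13}$$
together with at least one of
$$P+3\beta<x,\tag{14}$$
$$P+2R+7.51\beta<3x.\tag{15}$$
In particular $\beta<0.4x$. Thus $\alpha>\beta>0$, and (10) becomes $R+2.18\beta<2\gamma$. We claim the following.

- **(E1)** If (W1) holds, then $1.09\beta\le F$.
- **(E2)** $\beta\le P$ and $\beta\le0.36x$.
- **(E3)** $R+2.18\beta\le2\gamma$ or $\beta\le\gamma/10$.

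For (E1), either (10) gives $2.18\beta<2\gamma-R\le2F$, or (12) applies.

In (E2), the bound $\beta\le P$ is clear if $P=R+\rho\beta$. If $P=F$, it follows from (E1) under (W1), and from (14) or (15) under (W2). Substituting $P\ge\beta$ into (14) or (15) then gives $\beta\le0.36x$.

For (E3), suppose that $R+2.18\beta>2\gamma$. Then (11) holds and yields $F+0.83\beta<0.17\gamma$. Since $\beta\le F$, we get $\beta\le\gamma/10$.

For $\beta=0$, the claims (E1)–(E3) and the formula $P=\min\{F,R+\rho\beta\}$ hold whenever $F\ge0$. The next two steps therefore cover Case E with $\beta>0$. They also cover the values (6) at $\beta=0$, for any good state that has $F\ge0$ and satisfies (W1) or (W2). We deduce the case $\beta<0$ from this at the end.

**Conditions (G1) and (G3)–(G6) in Case E with $\beta\ge0$:**

We prove these without any restriction on $x'$. We have $\gamma'=\alpha$ and $\mu=0.18\alpha-\beta=0.18x-1.18\beta$. Using (E2),
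$$0.18\alpha\le R'\le S',\qquad S'=R+0.18x+2\beta\ge0.18+2\beta,\qquad F'\ge0.18+0.18\alpha-\beta.$$
This proves (G1) and (G4).

If $P=R+\rho\beta$, then $R'=S'\ge0.18$, and (G3) follows. If $P=F$, then
$$S'+6.5R'=R+6.5F+1.35x-5.67\beta.$$
Under (W1), claim (E1) shows that this is at least
$$R+1.29F+1.35x=0.645(R+2F)+0.355R+1.35x\ge1.35\gamma+1.35x=1.35.$$
Under (W2), it exceeds $1.95\alpha$ by $R+6.5F-0.6x-3.72\beta\ge2.78F-0.6x\ge0$. Since $7.5\,m(x')=\min\{1.35,1.95\alpha\}$, condition (G3) holds in both cases.

For (G5) and (G6), note that $m(\alpha)\le m(x)+0.26\beta$ and
$$\begin{aligned}
F'+2R'+4.5S'&=S+2P+4.5R+6.81\beta+1.35\alpha,\\
F'+1.5R'+1.5S'&=S+1.5P+1.5R+0.77\beta+0.72\alpha.
\end{aligned}$$
It is therefore enough to prove
$$S+2P+4.5R\ge7.5\,m(x),\qquad S+1.5P+1.5R-0.27\beta\ge4\,m(x).\tag{16}$$

- If $P=R+\rho\beta$, both inequalities follow from (G3), because $S\ge R$ implies $S+3R\ge\frac{8}{15}(S+6.5R)$.
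- If $P=F$ and $x>0.9$, then $S\ge1.8\gamma$. The left sides of (16) are at least $2.61\gamma$ and $1.8\gamma$, while $m(x)\le0.26\gamma$.
- If $P=F$ and $x\le0.9$, then (G4) bounds the first left side from below by $0.54+1.17\gamma$. By (G4) and (E2), the second is
$$0.75(S+2F)+0.25S+1.5R-0.27\beta\ge0.45+0.54\gamma-0.1x=0.35+0.64\gamma.$$
Both bounds suffice, since $m(x)\le0.4\cdot0.18+0.6\cdot0.26\gamma=0.072+0.156\gamma$.

**Condition (G2) in Case E with $\beta\ge0$:**

First let $x\le0.32$. We show that the new state satisfies (W1). Since $R'+2F'=P+2S+0.54\alpha-3\beta$, it suffices to prove $P+2S\ge1.5(x+\beta)$. If $P=R+\rho\beta$, this follows from $R+2S\ge0.54-0.18x\ge1.5x$. If $P=F$, then (G4) and (E2) give
$$F+2S\ge0.54+0.18\gamma\ge0.6624>1.5\cdot1.36\cdot0.32\ge1.5(x+\beta).$$

Now let $x>0.32$. We show that the new state satisfies (W2), that is, that the quantities
$$\begin{aligned}
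K_1&=4F'-x'=4S+1.72x-1-5.72\beta,\\
K_2&=8.5F'+2R'-3x'=8.5S+2P+4.89x-3-15.39\beta
\end{aligned}$$
are nonnegative. There are five subcases.

*(i) $P=R+\rho\beta$.* We have $4.18\beta\le1.18x-0.18$, trivially if $\beta=0$ and by (13) otherwise. Thus
$$K_1\ge1.72x-0.28-\tfrac{26}{19}(1.18x-0.18)=\tfrac{2}{19}(x-0.32)>0.$$
Since $x>4/13$, condition (G3) reads $S+6.5R\ge1.95\gamma$. Hence $8.5S+2R\ge0.3(S+6.5R)+8.2S\ge2.061-0.585x$, and
$$\begin{aligned}
K_2&=8.5S+2R+4.89x-3-9.03\beta\\
&\ge4.305x-0.939-2.17(1.18x-0.18)=1.7444x-0.5484>0.
\end{aligned}$$

*(ii) $P=F$ and $\beta\le x/10$.* Here $K_1\ge1.148x-0.28>0$ and $K_2\ge8.5S+2F+3.351x-3$. The latter bound is positive if $x>0.9$. Otherwise, (G4) shows that it is at least $2.991x-0.75>0$.

In the remaining subcases, $P=F$ and $\beta>x/10$. Claim (E3) gives $\beta\le0.84\gamma$, so $x<0.9$ and (G4)–(G6) are available. Since $\beta>0$, we also have (13), and one of (14) and (15).

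*(iii) Inequality (15) holds and $x\le9/13$.* Here $g(\gamma)=0.18+0.08x$ and $7.5\beta\le3x-F-2R$. Multiplying the last inequality by $0.77$ and using (G5), we get
$$K_1\ge0.77(F+2R+4.5S)+0.535S-0.59x-1\ge0.1358-0.128x>0.$$
By (G6) and $S\ge R$, we have $F+R+2S\ge0.72+0.32x$. The multiplier $2.052$ in place of $0.77$ therefore gives
$$K_2\ge4.052(F+R+2S)+0.396S+0.052R-1.266x-3\ge0.02128x-0.00192>0.$$

*(iv) Inequality (15) holds and $x>9/13$.* Here $g(\gamma)=0.18(1+\gamma)$. Since $\beta>x/10>\gamma/10$, claim (E3) gives
$$2\gamma-R-2.18\beta\ge0.\tag{17}$$
Adding the inequalities indicated on the right, we obtain
$$\begin{aligned}
Y_1&=4.5S+1.65-4.35\gamma-7.51\beta\ge0&&\text{from (G5) and (15)},\\
Y_2&=4.5S-0.35+1.65\gamma-5.36\beta\ge0&&\text{from (G5), (13), and $2\times$(17)},\\
Y_3&=F+1.5S-0.72+2.28\gamma-3.27\beta\ge0&&\text{from (G6) and $1.5\times$(17)}.
\end{aligned}$$
Comparing coefficients verifies the identities
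$$\begin{aligned}
K_1&=0.5225Y_1+0.3351Y_2+0.1408(S-0.18)+0.000111\beta+(0.000504-0.00004\gamma),\\
K_2&=1.18Y_1+2Y_3+0.19S+0.0118\beta+(1.383-4.317\gamma).
\end{aligned}$$
Every term is nonnegative, as $\gamma<4/13$.

*(v) Inequality (15) fails.* Then (14) holds, so $3\beta<x-F$, and $\beta\le x/4$ by (E2). If $x\le0.6$, then (G4) gives
$$\begin{aligned}
K_1&\ge(S+2F)+3S-0.28x-1\ge0.44-0.64x>0,\\
K_2&\ge3.5(S+2F)+5S-0.24x-3\ge1.05-1.5x>0.
\end{aligned}$$
If $x>0.6$, we use $2R\ge3x-F-7.51\beta>2x-4.51\beta$, which implies $S\ge R\ge0.43x$. Together with $\beta\le F$ and $\beta\le x/4$, this gives $K_1\ge2.01x-1>0$ and $K_2\ge5.1975x-3>0$.

**Goodness in Case E with $\beta<0$:**

Put $b=-\beta>0$. Then $\alpha=x+b>0$, and (6) becomes
$$\gamma'=x+b,\quad R'=\min\{R,F+\rho b\}+0.18x,\quad S'=R+0.18x,\quad F'=S+0.18x+\rho b.$$
The old state has $F\ge0$ and satisfies (W1) or (W2). By the two preceding steps, the values at $b=0$ satisfy (G1), all of (G3)–(G6), and (W1) or (W2).

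Passing from $0$ to $b$ increases $\gamma'$ by $b$ and $F'$ by $\rho b$. It decreases neither $R'$ nor $S'$. The slope of $g$ is at most $0.18$, so each of (W1), (W2), and (G4)–(G6) is preserved. If $R'=S'$, then (G1) and (G3) follow from $S'\ge0.18$. Otherwise $R'$ has also increased by $\rho b$, which preserves (G1) and (G3).

This finishes part 2 and the proof of Theorem 1. ∎

## 4 Near-Tightness of Analysis

We now show that the ratio in Theorem 1 is within 0.01 of the best possible for three-choice algorithms, a class that contains both TriAct and Ledger. In this section and in Appendix A, rings are not rescaled and work functions range over nodes only.

**Theorem 2.** *For $D=1$, on the ring with 200 nodes and unit edges, no deterministic three-choice algorithm is $c$-competitive with $c<3.17$.*

**Proof.** Consider a competitive three-choice algorithm. The adversary requests $s_0$ once and then plays in phases. At the start of each phase, the online server, the offline server, and the latest request are at the same node. We number the nodes $0,\dots,199$ around the ring, starting from this node. Let $K$ be the online cost within the phase, let $w$ be the work function of the phase, and put $\phi=3.17w-K$. The adversary has two ways to end a phase with a cost ratio of at least 3.17.

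*Closing at $t$.* The adversary requests $t$ at least once, and continues until the online server is at $t$. This must happen, since otherwise the online cost would be unbounded while the offline cost stays bounded. If the online server was at $s$, the phase costs it at least $K+2d(s,t)$. The offline server pays $w(t)$ and ends at $t$. Closing therefore succeeds if $K+2d(s,t)\ge3.17w(t)$, that is, if $\phi(t)\le2d(s,t)$.

*Alternating with $t$.* Suppose that the online server and the latest request are both at $s$, and that
$$h=d(s,t)>0,\qquad \phi(s)<1.83h,\qquad\phi(t)<3h.\tag{18}$$
The adversary requests $t$, and the algorithm must stay at $s$ or move to $t$. If it stays, then $\phi'(t)<2h$, and closing at $t$ succeeds. If it moves, then
$$\phi'(t)\le\phi(t)-2h<h,\qquad \phi'(s)\le\phi(s)+1.17h<3h.$$
So (18) holds with $s$ and $t$ exchanged, and $\phi(s)+\phi(t)$ has dropped by at least $0.83h$. If the algorithm keeps moving, $\phi$ eventually becomes negative at one of the two nodes, and closing there succeeds.

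The phase begins with the requests $31,100,149$. If the server is then at 31, the next request is 120. If it is at 100, the next requests are $13,194$. The adversary interrupts this plan as soon as a row of Table 1 applies. The rows cover all behaviors of a three-choice algorithm.

To bound the offline costs, note that $w_1(0)=31$. An offline server that starts by moving to 31 shows that $w_2(31),w_2(100)\le100$ and $w_2(120)\le120$. One that starts by moving to 13 shows that $w_2(13)\le118$. One that serves the first request from 0 and then moves to 149 or 194 shows that $w_2(149),w_2(194)\le131$. The inequality $w_i(t)\le w_{i-1}(t)+d(t,r_i)$ now gives the following bounds.

- After request 149: $w(149)\le131$, $w(100)\le149$, $w(120)\le149$, $w(13)\le182$, and $w(194)\le176$.
- After request 120: $w(120)\le149$ and $w(149)\le160$.
- After request 13: $w(13)\le182$, $w(149)\le195$, and $w(194)\le195$.
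- After request 194: $w(194)\le195$ and $w(13)\le201$.

| Latest request | Servers $s_1,s_2,\dots$ | $K$ | Ending | Check |
|---|---|---|---|---|
| 31 | 31 | 62 | close at 0 | $124/31$ |
| 100 | 0, 0 | 131 | close at 100 | $331/100$ |
| 100 | 0, 100 | 231 | close at 31 | $369/100$ |
| 149 | 0, 31, 149 | 326 | alternate with 100 | $(49,\ 89.27,\ 146.33)$ |
| 120 | 0, 31, 31, 31 | 333 | close at 120 | $511/149$ |
| 120 | 0, 31, 31, 149 | 415 | close at 120 | $473/149$ |
| 120 | 0, 31, 31, 120 | 422 | alternate with 149 | $(29,\ 50.33,\ 85.2)$ |
| 13 | 0, 31, 100, 149 | 449 | close at 13 | $577/182$ |
| 13 | 0, 31, 100, 13 | 487 | alternate with 149 | $(64,\ 89.94,\ 131.15)$ |
| 194 | 0, 31, 100, 100, 100 | 494 | close at 194 | $682/195$ |
| 194 | 0, 31, 100, 100, 13 | 581 | close at 194 | $619/195$ |
| 194 | 0, 31, 100, 100, 194 | 588 | alternate with 13 | $(19,\ 30.15,\ 49.17)$ |

**Table 1.** Endings of a phase. A fraction is a lower bound on the cost ratio. A triple lists $h$ and upper bounds on $\phi(s)$ and $\phi(t)$.

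Every fraction exceeds 3.17, and every triple satisfies (18). Thus each phase costs the algorithm at least 3.17 times the offline cost. Each phase also costs it at least 31, so repeating phases overcomes any additive constant. ∎

Theorem 1 needs no additive constant. Among deterministic algorithms with this property, it is within 0.017 of optimal even when all moves are allowed.

**Proposition 3.** *For $D=1$, there is a five-node ring on which no deterministic online algorithm is strictly $3.163$-competitive.*

The use of five-node rings for lower bounds is due to Matsubayashi (2008). The closeness of 3.163 to his bound of 3.1639 for general networks suggests that the same configuration underlies both. We therefore claim no novelty for Proposition 3, and give a direct verification in Appendix A.

## 5 Concluding Remarks

We have lowered the deterministic upper bound for rings with unit page size from 3.326 to 3.18. The best ratio achievable on all rings by deterministic three-choice algorithms lies between 3.17 and 3.18. If arbitrary moves and an additive constant depending on the ring are allowed, the best ratio lies between 3.1213 and 3.18, and its exact value remains open. By Theorem 2, going below 3.17 requires moves to nodes other than the two latest requests. It would also be interesting to know whether a short description of the credit is useful for $D>1$.

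## Appendix A

**Proof of Proposition 3.** Place nodes at positions $0,28,68,72,107$ on a circle of length 136, and let $s_0=0$. Suppose that an algorithm is strictly 3.163-competitive. A preliminary request at 0 lets the offline server move. The algorithm must stay, because the optimal cost is still zero. The adversary then requests $28,72,107,72,107,72$.

Let $K_i$ be the online cost after the $i$-th of these six requests. Two further requests at a node $t$ would cost the algorithm at least $2d(s_i,t)$, and would leave the optimal cost at most $w_i(t)$. All costs are integers, so
$$K_i+2d(s_i,t)\le\lfloor3.163\,w_i(t)\rfloor\quad\text{for every node }t.\tag{19}$$

We have $w_1(0)=28$. An offline server that starts by moving to 28 gives $w_2(28),w_2(68),w_2(72)\le72$. One that serves 28 from 0 and then moves to 107 gives $w_2(107)\le92$. The later bounds in the table below follow from $w_i(t)\le w_{i-1}(t)+d(t,r_i)$.

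The last column lists all pairs $(s_i,K_i)$ that satisfy (19) at the listed nodes. It is obtained by trying the five destinations from each pair in the previous row.

| $i$ | $r_i$ | Bounds on $w_i$ | Resulting bounds in (19) | Possible $(s_i,K_i)$ |
|---|---|---|---|---|
| 1 | 28 | $w(0)\le28$ | 88 | $(0,28)$ |
| 2 | 72 | $w(28)\le72,\ w(68)\le72$ | 227, 227 | $(28,120)$ |
| 3 | 107 | $w(72)\le107,\ w(107)\le92$ | 338, 290 | $(0,205),\ (107,234)$ |
| 4 | 72 | $w(72)\le107,\ w(107)\le127$ | 338, 401 | $(68,308),\ (72,304)$ |
| 5 | 107 | $w(72)\le142,\ w(107)\le127$ | 449, 401 | $(107,374)$ |
| 6 | 72 | $w(72)\le142,\ w(107)\le162$ | 449, 512 | none |

No choice remains after the sixth request, which is a contradiction. ∎
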